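\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumerate}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\conv}{\mathsf{ch}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Bi-Level Online Control against a Clairvoyant:\\ The Optimal Trade-off between Storage and Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
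A central controller dispatches devices with internal states, such as batteries, while feasible sets, disturbances and costs change arbitrarily. We determine how much extra storage it needs to compete with the best schedule in hindsight, with no restriction on the variability of that schedule. With $T$ time steps, $M$ states and constraints, and a tolerance $\eps$ on constraints and average regret, a factor $O(\eps^{-1}\log T\log(MT))$ suffices for any linear network. The controller is deterministic and, for convex devices, solves one convex program per step. When $M$ is at least a fixed power of $T$, a matching lower bound determines the whole trade-off down to $\eps=0$. We also treat infinite horizons, non-convex devices and electrical grids.
\end{abstract}

\section{Introduction}

In the bi-level framework of Bernstein \cite{bernstein}, \emph{local controllers} advertise feasible sets and costs, and a \emph{central controller} answers with setpoints that respect the network constraints. The sets may change arbitrarily. Bernstein showed that a projected gradient controller has small dynamic regret against slowly varying sequences of feasible setpoints.

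The devices that motivate this framework store energy, and for them two questions remain. First, the set advertised by a battery depends on its state of charge, and the comparator in \cite{bernstein} is confined to the sets that the algorithm itself produced. An algorithm that empties a battery too early is thus compared only with schedules whose battery is also empty. Second, a good storage schedule follows every fluctuation of prices and generation, so its temporal variability is typically linear in time. The natural benchmark is a \emph{clairvoyant} operator who knows the future and manages its own states of charge.

With identical hardware this benchmark is out of reach, already for two batteries \cite{angeli}; see also \cite{madjidian}. Li, Shetty, Poolla and Varaiya \cite{li} call the cost of the missing foresight the price of causality. Existing positive results are of three kinds. Online control algorithms compete with a class of feedback policies \cite{lidasli,asgari}. Lyapunov methods compete with causal policies under stochastic inputs \cite{qin}, or with finite lookahead under arbitrary inputs \cite{neely}. Adversarial routing algorithms compete with offline schedules \cite{awerbuch}. In the last two lines of work, the general bounds are polynomial in the size of the network or in the inverse of a Slater slack. Sharper trade-offs are known for special topologies \cite{miller} and, in the related problem of chasing convex bodies, for packing and covering constraints \cite{positive}.

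We answer the question for an arbitrary linear network. Let the controller exceed each instantaneous limit by a fraction $\eps$, or equivalently let the clairvoyant keep a margin $\eps$. Define
\begin{equation}\label{eqn:Gamma}
\Gamma(\eps,T,m):=\frac{m}{\eps}\ln\Big(1+\eps\sqrt{T/m}\Big),\qquad \Gamma(0,T,m):=\sqrt{Tm}.
\end{equation}
Our algorithm, Online Hindsight Control (OHC), has average regret $O(\eps+1/T)$ against the clairvoyant and uses $O(\Gamma(\eps,T,\ln MT))$ times its storage (Theorem \ref{thm:upper}). Here $M$ counts states and constraints. The factor does not depend on the topology, ratings or conditioning of the network. It is optimal for all $\eps\in[0,1/100]$ when $M$ lies between a polynomial and an exponential in $T$ (Theorem \ref{thm:lower}). For fixed small $\eps$ and polynomially related $M$ and $T$, foresight is therefore worth a factor $\Theta(\eps^{-1}\log^2T)$ in storage. We know of no earlier polylogarithmic bound at a fixed small tolerance for general networks. The guarantees hold on every sample path and extend to non-convex feasible sets. Non-oblivious environments and non-convex sets were both left open in \cite{bernstein}.

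At each step, OHC computes a schedule that would have been feasible for the entire past and applies its last setpoint. New data force it to revise that schedule, and it makes up for the revisions in small installments. The main idea is to put prices on the hindsight problem so that the revisions cancel like martingale increments, although nothing is random. The dyadic bookkeeping is borrowed from the logarithmic method of Bentley and Saxe \cite{bentley}. The prices use the product potential of \cite{prod}, in the manner of Blackwell's approachability \cite{blackwell} and of the be-the-leader argument \cite{kalai}.

Section \ref{sec:frame} sets up the model. Section \ref{sec:ohc} describes and analyzes OHC, and Section \ref{sec:lower} proves that it is optimal. Section \ref{sec:app} turns to non-convex devices and power grids, and Section \ref{sec:conc} lists open questions.

\section{Bi-Level Control Framework with Storage}\label{sec:frame}

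Throughout, $\|\cdot\|$ is the maximum norm, and constants hidden in $O(\cdot)$ are absolute. The local controllers (LCs) have $J$ state variables in total, which evolve as
\begin{equation}\label{eqn:dyn}
s_n=As_{n-1}+By_n+w_n,\qquad s_0=0,\qquad n=1,\dots,T.
\end{equation}
Here $y_n\in\reals^d$ is the implemented setpoint and $w_n$ is a disturbance. A compact set $\U_n\subset\reals^d$ collects the instantaneous constraints of the devices and the network, and $F_n:\reals^d\to\reals$ is the overall cost. Neither has to be convex. Limits on the state are kept separate from $\U_n$.

The rows of a matrix $H\in\reals^{N\times d}$ are the constrained quantities, such as powers, line flows and voltages, each scaled by its limit. We put
\[
M:=J+N,\qquad \|u\|_H:=\|Hu\|,\qquad \dist(y,\U):=\min_{x\in\U}\|y-x\|_H .
\]
The central controller (CC) knows $A$, $B$ and $H$. The data $(\U_n,F_n,w_n)$ arrive as in Algorithm \ref{alg:inter} and may depend on past setpoints. Remark \ref{rem:delay} discusses the one-step delay of \cite{bernstein}.

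\begin{algorithm}[h]
\caption{One round of the protocol}\label{alg:inter}
\begin{algorithmic}[1]
\STATE The LCs advertise their current limits, costs and disturbances.
\STATE The CC forms $(\U_n,F_n,w_n)$ and issues $y_n$.
\STATE The LCs implement $y_n$, and the state moves according to \eqref{eqn:dyn}.
\end{algorithmic}
\end{algorithm}

\begin{definition}[Admissible schedule]
A sequence $\bz=(z_1,\dots,z_n)$ is \emph{admissible} if $z_k\in\U_k$ for all $k$, and there are $c_0,\dots,c_n\in[-1,1]^J$ with $c_k=Ac_{k-1}+Bz_k+w_k$. The compact set of these sequences is denoted by $\Z_n$.
\end{definition}

Every prefix of an admissible schedule is admissible. The clairvoyant has unit storage, so $\max_n\|s_n\|$ is the factor by which the controller's storage must be larger.

\begin{definition}[Regret]
For $\bz\in\Z_n$, let $F_{1:n}(\bz):=\sum_{k\le n}F_k(z_k)$ and $r_n(\bz):=\sum_{k\le n}F_k(y_k)-F_{1:n}(\bz)$.
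\end{definition}

\section{Online Hindsight Control}\label{sec:ohc}

We first describe OHC for $A=I$. For an integer $t\ge1$, let $\tau_t$ be the largest power of two dividing $t$. For a schedule of length at least $t$, put
\[
\bz[t]:=\sum_{t-\tau_t<k\le t}z_k .
\]
The \emph{age} of $t$ at step $n$ is $a(n,t):=(n-t)/\tau_t$. Step $n$ has two parts.
\begin{enumerate}[(i)]
\item The CC computes a hindsight schedule
\begin{equation}\label{eqn:hind}
\bz^n\in\argmin_{\bz\in\Z_n}\big\{F_{1:n}(\bz)-\theta p_n(\bz)\big\},
\end{equation}
where $p_n$ is a linear price. Its last entry is called $x_n$. For each $t$ with $t+\tau_t=n$, the CC records the \emph{revision} $\Delta_t:=\bz^{t+\tau_t}[t]-\bz^t[t]$.
\item The CC issues
\begin{equation}\label{eqn:pay}
y_n=x_n+u_n,\qquad u_n:=\sum_{t:\,1\le a(n,t)<b+1}\frac{\Delta_t}{b\,\tau_t}.
\end{equation}
\end{enumerate}
Thus $\Delta_t$ is paid in $b\tau_t$ equal installments. The value $b=\infty$ means $u_n=0$. Let $\omega(n,t)\in[0,1]$ be the fraction of $\Delta_t$ still unpaid after step $n$. It does not depend on the data.

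The choice of $\theta$, $b$ and $p_n$ and the analysis rest on the following assumptions.

\begin{assumption}\label{asm:sets}
For every $n$, the set $\Z_n$ is nonempty, and $\|x-x'\|_H\le2$ for all $x,x'\in\U_n$.
\end{assumption}

\begin{assumption}\label{asm:lip}
For a known $G>0$, $|F_n(x)-F_n(x')|\le G\|x-x'\|_H$ for all $n,x,x'$.
\end{assumption}

\begin{assumption}\label{asm:rho}
The quantity $\rho:=\max_i\sum_{k\ge0}\sum_j|(A^k(I-A))_{ij}|$ is finite.
\end{assumption}

If $A$ is diagonal with entries in $[0,1]$, then $\rho\le1$. This covers any mix of ideal and leaky storage, with no stability margin.

\paragraph{Parameters.} Given $\eps\in[0,1]$, let
\[
L:=\lfloor\log_2T\rfloor+1,\quad \Lambda:=\ln(12MT^3)\ge L,\quad \theta:=\frac{G}{4MT^2},\quad S_k:=9\sqrt{\Lambda2^k(L-k+1)} .
\]
Let $K$ be the least $k\in\{1,\dots,L\}$ with $4S_k\le\eps2^k$, and set $b:=2^K-1$. If there is no such $k$, set $K:=L$ and $b:=\infty$.

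\paragraph{Prices.} For $n\le T$, $1\le i<L$ and $\chi\in\{0,1\}$, define the \emph{group}
\[
\cG(n,i,\chi):=\{t\ge1:\ 2^i\le a(n,t)<2^{i+1},\ \log_2\tau_t\equiv\chi \bmod 2\}.
\]
A \emph{test} consists of a nonempty group $\cG=\cG(n,i,\chi)$, a sign, and a row $j$ of $B$ or of $H$. It carries the rate $\lambda:=\min\{1/2,\sqrt{\Lambda/|\cG|}\}$ and, for $t\in\cG$, the linear functionals
\[
\phi_t(v):=\pm\frac{\omega(n,t)(Bv)_j}{4}\qquad\text{or}\qquad\phi_t(v):=\pm\frac{(Hv)_j}{2\tau_t},
\]
respectively. There are at most $4MT^2$ tests, all fixed in advance. The price at step $n$ is a sum over all of them:
\begin{equation}\label{eqn:price}
p_n(\bz):=\sum_{\text{tests}}\lambda\Bigg(\prod_{t\in\cG:\,t+\tau_t<n}\big(1+\lambda\phi_t(\Delta_t)\big)\Bigg)\sum_{t\in\cG:\,t\le n<t+\tau_t}\phi_t(\bz[t]).
\end{equation}
It uses only revisions recorded before step $n$ and is computable in polynomial time. For convex sets and costs, \eqref{eqn:hind} is a convex program.

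\paragraph{General dynamics.} If $A\ne I$, the CC runs the above on a \emph{lifted system}. That system has identity dynamics, the same disturbances, setpoints $(x,\eta)\in\reals^{d+J}$, costs $F_n(x)$, and
\begin{equation}\label{eqn:lift}
\bar\U_n:=\U_n\times[-1,1]^J,\qquad\bar B:=[\,B,\ A-I\,],\qquad\bar H:=\mathrm{diag}(H,I).
\end{equation}
Of the resulting pair $(y_n,\eta_n)$, only $y_n$ is issued.

\begin{thm}\label{thm:upper}
Under Assumptions \ref{asm:sets}--\ref{asm:rho}, for every $\eps\in[0,1]$, every $n\le T$ and every $\bz\in\Z_n$, OHC satisfies
\[
\dist(y_n,\U_n)\le\eps,\qquad r_n(\bz)\le G(1+\eps n),\qquad\|s_n\|=O\big((1+\rho)\,\Gamma(\eps,T,\ln MT)\big).
\]
\end{thm}

We need two lemmas, in which $A=I$.

\begin{lem}\label{lem:groups}
The closed windows $[t,t+\tau_t]$, $t\in\cG(n,i,\chi)$, are pairwise disjoint and end by time $n$. Moreover, $|\cG(n,i,0)|+|\cG(n,i,1)|\le2^{i-1}(L-i)$.
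\end{lem}

\begin{proof}
The integers with $\tau_t=\tau$ are the odd multiples of $\tau$, so their windows are disjoint. A point $k$ in the window of a group member satisfies $2^{i-1}\tau_t\le n-k<2^{i+1}\tau_t$. Distinct values of $\tau_t$ in a group differ by a factor of at least four, so these ranges are disjoint too. For each $\tau$, the age condition confines $t$ to a half-open interval of length $2^i\tau$, which holds $2^{i-1}$ odd multiples of $\tau$. Finally, $2^i\tau<T<2^L$ leaves at most $L-i$ values of $\tau$.
\end{proof}

\begin{lem}\label{lem:cancel}
For all $n$ and $\bz\in\Z_n$, we have $\sum_{k\le n}F_k(x_k)\le F_{1:n}(\bz)+G$. Every test satisfies
\begin{equation}\label{eqn:cancel}
\sum_{t\in\cG}\phi_t(\Delta_t)\le2\sqrt{\Lambda|\cG|}.
\end{equation}
\end{lem}

\begin{proof}
Let $\bz,\bz'$ be admissible of length at least $t$, with states $c,c'$. Then $\|\bz[t]-\bz'[t]\|_H\le2\tau_t$, and
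\[
B(\bz[t]-\bz'[t])=(c_t-c_{t-\tau_t})-(c'_t-c'_{t-\tau_t})
\]
has norm at most $4$. Hence $|\phi_t(\bz[t]-\bz'[t])|\le1$. It follows that, for $\bz\in\Z_n$, all factors are positive in
\[
\Phi_n(\bz):=\sum_{\text{tests}}\ \prod_{t\in\cG:\,t+\tau_t\le n}\big(1+\lambda\phi_t(\Delta_t)\big)\prod_{t\in\cG:\,t\le n<t+\tau_t}\big(1+\lambda\phi_t(\bz[t]-\bz^t[t])\big).
\]
By Lemma \ref{lem:groups}, the second product has at most one factor. When it has one, no window of $\cG$ ends at $n$, so the first product equals the one in \eqref{eqn:price}. Therefore $\Phi_n(\bz)-p_n(\bz)$ does not depend on $\bz$, and $\bz^n$ minimizes $F_{1:n}-\theta\Phi_n$ over $\Z_n$. Call the minimum $\mu_n$.

Let $\bz'\in\Z_n$ be the prefix of $\bz^{n+1}$. Comparing factors gives $\Phi_{n+1}(\bz^{n+1})=\Phi_n(\bz')$, because a factor with $t=n+1$ equals one. Thus
\[
\mu_{n+1}=F_{n+1}(x_{n+1})+F_{1:n}(\bz')-\theta\Phi_n(\bz')\ge F_{n+1}(x_{n+1})+\mu_n .
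\]
Also $\Phi_1(\bz^1)$ is the number of tests, so $\mu_1\ge F_1(x_1)-G$. By induction,
\begin{equation}\label{eqn:inv}
\sum_{k\le n}F_k(x_k)+\theta\Phi_n(\bz)\le F_{1:n}(\bz)+G\qquad\text{for all }\bz\in\Z_n .
\end{equation}
Since $\Phi_n\ge0$, the first claim follows.

Now take $\bz=\bz^n$ in \eqref{eqn:inv}. Each $F_k$ varies by at most $2G$ on $\U_k$, so $\Phi_n(\bz^n)\le3GT/\theta=e^\Lambda$. A test with group $\cG(n,i,\chi)$ has all its windows closed at time $n$, and hence $\prod_{t\in\cG}(1+\lambda\phi_t(\Delta_t))\le e^\Lambda$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
\[
\sum_{t\in\cG}\phi_t(\Delta_t)\le\Lambda/\lambda+\lambda|\cG| .
\]
This is \eqref{eqn:cancel} if $|\cG|\ge4\Lambda$. Otherwise \eqref{eqn:cancel} follows from $|\phi_t(\Delta_t)|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Assume $A=I$ until the last step.

\emph{Step 1: installments and debt.} Let $D_n:=\sum_{t:\,t+\tau_t\le n}\omega(n,t)\Delta_t$ be the outstanding debt. Only ages in $[1,2^K)$ contribute to $u_n$ and $D_n$. At most $L\le2\sqrt{\Lambda L}$ indices have age in $[1,2)$, one for each value of $\tau_t$. The others are partitioned into the groups $\cG(n,i,\chi)$ with $1\le i<K$. By Lemmas \ref{lem:groups} and \ref{lem:cancel}, for any row and sign, the sum of $\phi_t(\Delta_t)$ over all these indices is at most
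\[
2\sum_{i=0}^{K-1}\sqrt{\Lambda2^i(L-i)}\le2\sqrt{\Lambda2^K(L-K+1)}\sum_{j\ge1}\sqrt j\,2^{-j/2}\le S_K .
\]
Here we used $L-i\le(L-K+1)(K-i)$, and that the last series is less than $4.5$. Hence $\|BD_n\|\le4S_K$. For finite $b$ we also get
\[
\|u_n\|_H\le2S_K/b\le4S_K/2^K\le\eps ,
\]
while $u_n=0$ for $b=\infty$. As $x_n\in\U_n$, the first claim follows. The regret bound follows from Lemma \ref{lem:cancel} and $F_k(y_k)\le F_k(x_k)+G\eps$.

\emph{Step 2: the state.} Let $Q=\{(i-1)2^\ell+1,\dots,i2^\ell\}$ be a dyadic interval, with last point $t_Q$. We claim that
\begin{equation}\label{eqn:tele}
\sum_{k\in Q}x_k+\sum_{t\in Q\setminus\{t_Q\}}\Delta_t=\sum_{k\in Q}z^{t_Q}_k .
\end{equation}
For a single point this is the definition of $x_k$. Otherwise let $t$ be the last point of the left half of $Q$, so that $t+\tau_t=t_Q$. Add the identities for the two halves. Adding $\Delta_t$ then replaces $\bz^t[t]$ by $\bz^{t_Q}[t]$, which proves \eqref{eqn:tele} by induction.

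Partition $\{1,\dots,n\}$ into its at most $L$ maximal dyadic intervals. An index $t\le n$ satisfies $t+\tau_t\le n$ exactly when it is not the last point of one of them. Moreover, $\sum_{k\le n}u_k=\sum_{t+\tau_t\le n}\Delta_t-D_n$. Summing \eqref{eqn:tele} over the partition therefore gives
\[
s_n=\sum_Q\sum_{k\in Q}\big(Bz^{t_Q}_k+w_k\big)-BD_n .
\]
Each inner sum is a difference of two states of an admissible schedule. Thus $\|s_n\|\le2L+4S_K\le5S_K$.

\emph{Step 3: the size of $S_K$.} Put $r:=\eps^2T/\Lambda$. We have $S_1\le\dots\le S_L\le13\sqrt{T\Lambda}$, which settles the case $\eps=0$. Let $\eps>0$. If $b=\infty$, then $2^L<4S_L/\eps$, and $S_L^2=81\Lambda2^L$ gives $S_L<324\Lambda/\eps$. If $b$ is finite, then $K\ge2$, and minimality gives $2^K<8S_{K-1}/\eps\le8S_K/\eps$. Substituting this into $S_K^2$ yields $S_K<648\Lambda(L-K+1)/\eps$. The inequality $4S_K\le\eps2^K$ implies $\eps^22^K\ge1296\Lambda$, so $2^{L-K+1}\le4T/2^K\le r$. In all cases,
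\[
S_K\le648\,\frac{\Lambda}{\eps}\min\{\sqrt r,\ \log_2(2+r)\}=O\big(\Gamma(\eps,T,\Lambda)\big).
\]
Finally, $\Lambda=\Theta(\ln MT)$, and changing $m$ by a constant factor changes \eqref{eqn:Gamma} by at most a constant factor.

\emph{Step 4: general $A$.} If $\bz$ is admissible with states $c_k$, then $(z_k,c_{k-1})_k$ is admissible for the lifted system \eqref{eqn:lift} and has the same cost. So Steps 1--3 apply to that system, with $M$ at most doubled. They give the first two claims, the bound $\|\eta_n\|\le2$, and the bound $\|\bar s_n\|\le5S_K$ on the lifted state. The difference $f_n:=s_n-\bar s_n$ obeys
\[
f_n=Af_{n-1}+(I-A)(\eta_n-\bar s_{n-1}),\qquad f_0=0 .
\]
Hence $\|f_n\|\le\rho(2+5S_K)$.
\end{proof}

Over an infinite horizon, the slowest time constant of the system takes the place of $T$. Let $\kappa\ge1$ be such that every $v$ in the range of $\bar B$ equals $\bar Bu$ for some $u$ with $\|u\|_{\bar H}\le\kappa\|v\|$. Such a number always exists.

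\begin{cor}\label{cor:inf}
Let Assumptions \ref{asm:sets}--\ref{asm:rho} hold for all $n\ge1$, and let $\eps\in(0,1]$. There is a deterministic controller such that, for all $n\ge1$ and $\bz\in\Z_n$,
\[
\dist(y_n,\U_n)\le2\eps,\qquad r_n(\bz)\le G(1+3\eps n),\qquad\|s_n\|=O\Big(\frac{1+\rho}{\eps}\ln^2\frac{M\kappa}{\eps}\Big).
\]
\end{cor}

\begin{proof}
Restart OHC on the lifted system every $T$ steps. Since $c_0$ is free, admissible schedules restrict to admissible schedules of each epoch. Within an epoch, OHC displaces the lifted state by at most $\alpha=O(\eps^{-1}\ln^2MT)$. Choose $T=O((M\kappa/\eps)^3)$ with $\kappa(\alpha+4)\le\eps T$.

Suppose that an epoch starts at a lifted state $\bar s$ with $\|\bar s\|\le\alpha+2$. Comparison with an admissible schedule for the past shows that some $v$ in the range of $\bar B$ has $\|\bar s-v\|\le2$. Write $v=\bar Bu$ with $\|u\|_{\bar H}\le\eps T$, and subtract $u/T$ from every setpoint of the epoch. The norm of the lifted state then stays at most $2\alpha+2$ and ends at most $\alpha+2$. The subtraction adds at most $\eps$ to the violation and $G\eps$ to the cost per step. At most $1+\eps n$ epochs have begun by time $n$, which gives the regret bound. Step 4, now with $\|\eta_n\|\le3$, bounds $s_n$.
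\end{proof}

\begin{rem}\label{rem:delay}
Suppose that the data of a step arrive only after that step, as with the persistent predictor of \cite{bernstein}. The CC can then issue $y_{n-1}$ at step $n$, with $y_0=0$. The bounds on violation and regret refer to the advertised sets and costs. The state differs from $s_{n-1}$ by $w_n-\sum_{k=0}^{n-2}A^k(I-A)w_{n-1-k}$, whose norm is at most $(1+\rho)\max_k\|w_k\|$.
\end{rem}

\section{Optimality of the Trade-off}\label{sec:lower}

The lower bound needs no costs. It holds even if the feasible sets are known in advance and the tolerance is enforced only on average.

\begin{thm}\label{thm:lower}
Let $\eps\in[0,1/100]$, and let $m\ge1$ and $T\ge8\cdot10^4m$ be integers. There are a system with $A=I$ and $J=N\le2^mT^6$, boxes $\U_1,\dots,\U_T$, and an oblivious random disturbance sequence with the following properties. Assumption \ref{asm:sets} holds for every realization. Every causal, possibly randomized controller with $\frac1T\sum_n\E\,\dist(y_n,\U_n)\le\eps$ has
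\[
\frac1T\sum_{n=1}^T\E\|s_n\|\ge c\,\Gamma(\eps,T,m),
\]
where $c>0$ is an absolute constant.
\end{thm}

If $2T^7\le M\le2^{T/80000}$, we may take $m=\lfloor\log_2(M/(2T^6))\rfloor=\Theta(\ln MT)$, so Theorems \ref{thm:upper} and \ref{thm:lower} match. If $\eps\in(0,1/100]$ is fixed and $M$ is any fixed power of $T$, run the construction for the first $T^\delta$ steps, with $\delta$ small, and freeze the system afterwards. The optimal bound on $\max_n\|s_n\|$ is then $\Theta(\eps^{-1}\log^2T)$, with constants depending on the power.

The rows of $H$ come from the next lemma. It combines the fourth moment method \cite{berger} with the block splitting of \cite{ms}.

\begin{lem}\label{lem:rows}
Let $\mathcal F$ be a set of at most $qm$ indices, where $q\geq1$ is an integer. There are at most $2^m(2q)^4$ vectors $h\in\{\pm1\}^{\mathcal F}$ such that $\|v\|_1\le\sqrt{3q}\,\max_h\langle h,v\rangle$ for all $v\in\reals^{\mathcal F}$.
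\end{lem}

\begin{proof}
Polynomials of degree at most three over a field of characteristic two and size in $(q,2q]$ give a $4$-wise independent sign vector $\xi\in\{\pm1\}^q$ with at most $(2q)^4$ values. Pad $v$ with zeros and split it into $v^1,\dots,v^m\in\reals^q$. Take all vectors $h=(\pm\xi,\dots,\pm\xi)$. For $X=\langle\xi,v^i\rangle$ we have $\E X^2=\|v^i\|_2^2$ and $\E X^4\le3\|v^i\|_2^4$. H\"older's inequality gives $\E|X|\ge\|v^i\|_2/\sqrt3\ge\|v^i\|_1/\sqrt{3q}$. Now use $\max_h\langle h,v\rangle\ge\sum_i\E|\langle\xi,v^i\rangle|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume $\eps^2T\ge8m$. Otherwise raise $\eps$ to $\sqrt{8m/T}\le1/100$, which weakens the requirement on the controller and changes $\Gamma$ by at most a constant factor. In this proof, let $L:=\lfloor\log_8(\eps^2T/m)\rfloor\ge1$, let $K\ge2$ be the largest integer with $2^K\le L/(2500\eps^2)$, and let $b:=2^Km$. Since $L4^L\le8^L$,
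\begin{equation}\label{eqn:sizes}
L+K\le2^KL\le b\,4^{L-1}\le T/2 .
\end{equation}

\emph{The network.} A \emph{job} of level $\ell\in\{0,\dots,L-1\}$ is an interval $Q=\{(i-1)4^\ell+1,\dots,i4^\ell\}\subseteq\{1,\dots,T\}$. Let $t_Q$ be its last point and $a_Q(n):=(n-t_Q)/|Q|$ its age. Setpoints have one coordinate per job. For $n\le T$, $0\le\ell<L$ and $1\le i\le K$, consider the families
\[
\mathcal A_{n,\ell}:=\{Q:\ |Q|=4^\ell,\ 0<a_Q(n)\le m\},\qquad
\mathcal B_{n,i}:=\{Q:\ 2^{i-1}m<a_Q(n)\le2^im\}.
\]
They have at most $m$ and $2^{i-1}Lm$ members, respectively. The jobs in each family are pairwise disjoint. This is clear within a level. Across levels, a point $k\in Q\in\mathcal B_{n,i}$ satisfies $2^{i-1}m|Q|<n-k<2^{i+1}m|Q|$, and these ranges are disjoint.

Apply Lemma \ref{lem:rows} to each family, with $q=1$ and $q=2^{i-1}L$, respectively. The resulting vectors, extended by zeros, are the rows of $H$. By \eqref{eqn:sizes} there are at most $2^mT^6$ of them. By disjointness,
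\begin{equation}\label{eqn:chain}
\|Hv\|\le\|v\|\quad\text{whenever $v$ is supported on jobs that share a point.}
\end{equation}

\emph{The data.} Let $\U_n$ consist of all $x$ with $\|x\|\le1$ that are supported on the jobs containing $n$. Draw independent uniform signs $\sigma_Q$. Let $s_n=Hv_n$, where $v_0=0$ and
\[
v_n(Q)=v_{n-1}(Q)+y_n(Q)/|Q|-\sigma_Q\mathbf 1\{n=t_Q+1\}.
\]
This has the form \eqref{eqn:dyn} with $A=I$. Under the schedule $z_n(Q)=\sigma_Q\mathbf 1\{n\in Q\}$, the vector $v_n$ has norm at most one and is supported on the jobs containing $n$. Assumption \ref{asm:sets} thus follows from \eqref{eqn:chain}.

\emph{The bound.} Write $y_n=x_n+u_n$ with $x_n\in\U_n$ and $\|u_n\|_H=\dist(y_n,\U_n)$. Fix a job with $t_Q\le T/2$. By causality, $v_{t_Q}(Q)$ is independent of $\sigma_Q$, so $\E|v_{t_Q}(Q)-\sigma_Q|\ge1$. For $k>t_Q$ we have $y_k(Q)=u_k(Q)$. By \eqref{eqn:sizes}, there are exactly $b|Q|/2$ times $n\le T$ with $Q\in\mathcal B_{n,K}$. At each of them,
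\[
1\le\E|v_n(Q)|+\frac1{|Q|}\sum_{k:\,0<a_Q(k)\le b}\E|u_k(Q)| .
\]
Averaging over these times and multiplying by $|Q|$ gives
\[
|Q|\le\frac2b\sum_{n:\,Q\in\mathcal B_{n,K}}\E|v_n(Q)|+\sum_{k:\,0<a_Q(k)\le b}\E|u_k(Q)| .
\]
Sum over all jobs with $t_Q\le T/2$. Their total length is at least $LT/4$. The jobs with age in $(0,b]$ at time $k$ are covered by the families $\mathcal A_{k,\ell}$ and $\mathcal B_{k,i}$. With $\alpha:=\frac1T\sum_n\E\|s_n\|$, Lemma \ref{lem:rows} therefore yields
\[
\frac L4\le\frac{2\alpha}{b}\sqrt{3\cdot2^{K-1}L}+\eps\Big(\sqrt3L+\sum_{i=1}^K\sqrt{3\cdot2^{i-1}L}\Big),
\]
and hence
\[
\frac14\le\frac{\sqrt6\,\alpha}{m\sqrt{2^KL}}+\sqrt3\,\eps+4.2\,\eps\sqrt{2^K/L}.
\]
The last two terms add up to less than $0.102$. Since $2^K>L/(5000\eps^2)$, we conclude that $\alpha\ge mL/(1300\eps)\ge c\,\Gamma(\eps,T,m)$.
\end{proof}

\begin{rem}
The regret term $G\eps n$ is unavoidable too. In the instance above, use the fixed feasible set $\{x:\|x\|\le1,\ \|Hx\|\le1\}$ and the costs $G\,\dist(\cdot,\U_n)$. The clairvoyant pays nothing, so average regret $G\eps$ forces the same amount of storage.
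\end{rem}

\begin{rem}
The state bound must grow at least linearly in $\rho$. Let a scalar setpoint in $[-1,1]$ reach an integrator through a delay line of length $k$, so that $\rho\le2k$. Disturb the integrator by the same random sign $\sigma$ at steps $k+1,\dots,2k$. The clairvoyant cancels this exactly. A causal controller leaves the integrator at $k\sigma+\sum_{n\le k}y_n$, whose expected magnitude is at least $k$.
\end{rem}

\section{Application to Heterogeneous Devices with Storage}\label{sec:app}

\subsection{Non-Convex Devices}

For $\eps=0$, OHC issues points of $\U_n$, whatever its shape. For $\eps>0$ the installments are fractional, and a discrete device cannot implement them. We handle this with a variant of error diffusion \cite{errdiff}, in which part of the margin absorbs the rounding error.

Let $\cS_n\subset\reals^d$ be the compact set of setpoints that can actually be implemented, and let $\conv(\cS_n)$ be its convex hull. Let $y_n$ be the output of OHC. With $\Psi(e):=\sum_{i=1}^N\cosh(\eps(He)_i)$, $\theta':=G/(NTe^\Lambda)$ and $e_0=0$, the CC issues instead
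\[
\tilde y_n\in\argmin_{y\in\cS_n}\big\{F_n(y)+\theta'\Psi(e_{n-1}+y-y_n)\big\},\qquad e_n:=e_{n-1}+\tilde y_n-y_n .
\]

\begin{cor}\label{cor:nonconvex}
In addition to the hypotheses of Theorem \ref{thm:upper}, let $\eps>0$ and suppose that:
\begin{enumerate}[(i)]
\item $\conv(\cS_n)$ has $\|\cdot\|_H$-diameter at most $2$ and contains every $y$ with $\dist(y,\U_n)\le2\eps$;
\item on $\conv(\cS_n)$, $F_n$ is the convex envelope of its restriction to $\cS_n$, as is the case for affine costs;
\item $\|Bu\|\le\nu\|u\|_H$ for all $u$.
\end{enumerate}
Then the setpoints $\tilde y_n\in\cS_n$ have regret at most $G(3+2\eps n)$, and the state bound of Theorem \ref{thm:upper} increases by at most $2(1+\rho)\nu\Lambda/\eps$.
\end{cor}

\begin{proof}
We show by induction that $\|e_n\|_H\le2\Lambda/\eps$. Put $\gamma:=\eps^2/(2\Lambda)$. By the induction hypothesis and (i), $\hat y_n:=y_n-\gamma e_{n-1}$ lies in $\conv(\cS_n)$. By (ii), some random $Y\in\cS_n$ has mean $\hat y_n$ and $\E F_n(Y)=F_n(\hat y_n)$. Let $a:=\eps(He_{n-1})_i$. Hoeffding's lemma and Jensen's inequality bound the expectation of the $i$th term of $\Psi(e_{n-1}+Y-y_n)$ by
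\[
e^{\eps^2/2}\cosh((1-\gamma)a)\le(e^\Lambda)^\gamma(\cosh a)^{1-\gamma}\le\cosh a+e^\Lambda .
\]
Thus $F_n(\tilde y_n)+\theta'\Psi(e_n)\le F_n(\hat y_n)+\theta'\Psi(e_{n-1})+G/T$. Summing over time,
\[
\sum_{k\le n}\big(F_k(\tilde y_k)-F_k(\hat y_k)\big)+\theta'\Psi(e_n)\le2G .
\]
This gives the regret bound, since $F_k(\hat y_k)\le F_k(y_k)+G\eps$. Each term of the sum is at least $-2G$, so $\Psi(e_n)\le4NT^2e^\Lambda\le e^{2\Lambda}/2$, which completes the induction. Finally, rounding changes the state by $Be_n-\sum_{k=0}^{n-2}A^k(I-A)Be_{n-1-k}$, and (iii) applies.
\end{proof}

This scheme is deterministic, and its regret is measured at the setpoints that are really implemented. For non-convex $\cS_n$, the minimization itself may be computationally hard.

\subsection{Electrical Grids}

Consider a feeder with batteries and thermal loads. The state $s(j)$ is the deviation of the stored energy from the middle of its range. The matrix $A$ is diagonal and holds the retention factors, so $\rho\le1$. Under a fixed linearization of the power-flow equations, the limits on device powers, voltages, line flows and the substation tracking error take the form
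\[
\|Hx+h_n\|\le1 .
\]
The offset $h_n$ carries the uncontrolled load, the solar generation and the dispatch signal, and may vary arbitrarily.

Take $\U_n:=\{x:\|Hx+h_n\|\le1-\eps\}$, and let $\alpha$ be the state bound of Theorem \ref{thm:upper}. Since $\alpha$ does not depend on $B$, we may choose units in which the physical energy range of every device is $[-\alpha,\alpha]$. Suppose that some schedule keeps the margin $\eps$ and uses only the central fraction $1/\alpha$ of each range. Then OHC respects every physical limit at every step, and its average cost exceeds that of the best such schedule by at most $G(\eps+1/T)$.

For example, let $J$ batteries sit behind a line whose rating equals that of one battery. A margin $\eps$ on the line lets all of them move together by only $\eps/J$ of their ratings, so a bound proportional to the inverse of the Slater slack is at least linear in $J$. The factor $\alpha$ is logarithmic in $J$.

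\section{Conclusion and Future Work}\label{sec:conc}

A causal controller can compete with an unrestricted clairvoyant on any linear storage network, at the price of a small tolerance and polylogarithmically more storage. The function \eqref{eqn:Gamma} gives the optimal order of this trade-off.

Our constants are large, and we have not optimized them. The lower bound uses a general constraint matrix, so radial feeders may admit a smaller factor. The exact order is also open when $M$ is smaller than every power of $T$. Finally, we treat lockouts caused by the controller's own switching as part of the environment. It would be valuable to compete with a clairvoyant that has its own lockout state, and to solve \eqref{eqn:hind} in a distributed way.

\end{document}
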